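\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\large{\textbf{More Candidates Can Hurt: Exact Exponents for the\\ Stochastic Selection of Time Points of Brownian Curves}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Fraiman, Gimenez and Svarc select features of functional data with a heuristic that repeatedly adds the best of $N$ random candidates. We study its population version for point evaluations of a Brownian predictor, in the linear model with a square integrable slope. With $d$ equispaced points the error is $O(d^{-2})$. For the basic search (one retained subset, no revision, uniform candidates in $[0,1]$) we prove that the worst-case expected error has order $d^{-2}$ for $N\le2$, is within a factor $\sqrt{\log d}$ of that order for $N=3$, and has order exactly $d^{-3(N+1)/(2N)}$ for $N\ge4$. From the fourth on, every additional candidate therefore worsens the exponent. For $N\ge4$, a generic slope attains the worst exponent along a subsequence. We also give a lower bound for the complete algorithm, revision included, on a finite grid and for a suitably anchored Brownian motion. It is polynomially larger than $d^{-2}$ when the grid size is proportional to $d$ and the candidates outnumber the retained subsets by at least two.

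\medskip
\noindent\textit{\textbf{Keywords:} Variable Selection, Functional Linear Model, Stochastic Greedy Search, Lower Bounds.}

\noindent\textit{\textbf{MSC[2020]} 62R10, 62K05, 68W20, 41A25}

\section{Introduction}

A statistical analysis of curves is easier to interpret when its output can be reproduced from a few measurements of each curve. Fraiman, Gimenez and Svarc \cite{FGS}, extending \cite{FJS}, formalize this by \textit{blinding}: each curve is replaced by its conditional expectation given some features, and one measures how much the output changes. Their theorems concern the exact minimizer of an empirical version of this criterion. Since it can rarely be computed, they propose a stochastic forward search, which stops when the criterion falls below a tolerance. They leave open the choice of its parameters, and they ask for theory on the number of points that should be chosen.

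Stepwise selection of time points is common in functional regression; see Ferraty et al.\ \cite{FHV}, Ji and M\"uller \cite{JM} and Berrendero et al.\ \cite{BBC}. For Brownian curves the benchmark goes back to Sacks and Ylvisaker \cite{SY}: good designs with $d$ points have a mean squared error of order $d^{-2}$.

For Gaussian curves, forward selection over \textit{all} time points is known as $f/P$-greedy interpolation, or sequential Bayesian quadrature. Santin et al.\ \cite{SKH} prove a general bound, which is $O(d^{-1})$ on our scale; see also Wenzel et al.\ \cite{WSH}. The recent preprint \cite{GKQ} obtains the optimal rate for Sobolev kernels and positive doubling measures, and lists signed measures as an open direction. A regression slope is a signed density.

Random candidates are usually regarded as a cheap substitute for a full scan. The guarantee of Mirzasoleiman et al.\ \cite{MBKVK} for submodular objectives, for instance, improves with their number. Keeping the best of a few random splits is also the principle of the trees of Geurts et al.\ \cite{GEW}, and Nielen and Tse \cite{NT} study the convergence of other randomized greedy rules, with interpolation nodes as an example. We know of no matching upper and lower bounds for time point selection with a fixed number $N\ge2$ of candidates.

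We obtain such bounds for Brownian curves. For the basic form of the search, the worst-case exponent over the unit ball of slopes in $L^2$ is
\[
\rho_N=\min\Big\{2,\ \frac32+\frac{3}{2N}\Big\}.
\]
Two candidates give the optimal order. The values $N=5$ and $N=10$, used in \cite{FGS}, give the exponents $9/5$ and $33/20$, which are worse than that of choosing the points at random without looking at the criterion.

The mechanism is as follows. A fast oscillation of the slope may carry much of the error although no single measurement reveals it. Suppose that it lies in a window of width $w$, and that only a fraction $O(w)$ of all candidates look as poor as those in the window. Then the window is entered with probability $O(w^N)$ per step, so it can survive $d$ steps if $w\approx d^{-1/N}$. The small gain of one split on an oscillating function is familiar from regression trees \cite{K}. Long surviving intervals also occur in the splitting processes of Maillard and Paquette \cite{MP}, under a rule that prefers short intervals. Here we must show that the criterion itself produces such a preference, and that no slope can do more harm.

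Section 2 sets up the problem. Section 3 treats the basic search, Section 4 the complete algorithm on a grid, and Section 5 the number of selected points in regression and classification. Section 6 discusses the scope of the results, and Section 7 contains the proofs.

\section{Definitions and notation}

Let $B$ be a standard Brownian motion and let $X(t)=B(t)-B(t_0)$, $t\in[0,1]$. We call $t_0\in[0,1]$ the \textit{anchor}; the standard case is $t_0=0$. For a slope $\beta\in L^2[0,1]$ put $U=\int_0^1\beta X$. The features are point evaluations. For a finite set $I\subset[0,1]$, the blinded process is $Z(I)=E(X\mid X(t),\,t\in I)$, and the regression criterion of \cite{FGS} is
\[
h(I)=E\Big(\int_0^1\beta\,(X-Z(I))\Big)^2=\operatorname{Var}(U\mid X(t),\,t\in I).
\]
We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $\|\cdot\|_J$ for that of $L^2(J)$, and $|\cdot|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $N$, as do the constants implicit in $\asymp$.

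\begin{defn}
The \textbf{basic search} with $N$ candidates starts from $I_0=\emptyset$. Given $I_j$, it draws $N$ fresh candidates and sets $I_{j+1}=I_j\cup\{s_{j+1}\}$, where $s_{j+1}$ is a candidate that minimizes $h(I_j\cup\{s\})$. Ties are broken by any non-anticipating rule. In the \textbf{continuous} case the candidates are independent and uniform on $[0,1]$. In the \textbf{grid} case they are drawn without replacement from $T_p\setminus I_j$, where $T_p=\{1/p,2/p,\dots,1\}$.
\end{defn}

We recall some standard facts. The components of $[0,1]\setminus(I\cup\{t_0\})$ are the \textit{gaps} of $I$. A gap is \textit{outer} if it contains $0$ or $1$, which is then its \textit{free end}, and \textit{inner} otherwise. Conditionally on $X(t)$, $t\in I$, let $R_I(t)$ be the covariance of $U$ and $X(t)$, and $V_I(t)$ the variance of $X(t)$. Let $D_I(t)$ be the distance from $t$ to $I\cup\{t_0\}$.

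The conditioned process consists of independent Brownian bridges on the inner gaps and Brownian motions on the outer gaps. Hence $R_I$ is the unique continuous solution of
\begin{equation}\label{ode}
-R_I''=\beta\ \text{ on each gap},\qquad R_I=0\ \text{ on } I\cup\{t_0\},\qquad R_I'=0\ \text{ at free ends}.
\end{equation}
Also $V_I(t)=(t-a)(b-t)/(b-a)$ on an inner gap $(a,b)$, and $V_I=D_I$ on an outer gap. Thus $D_I/2\le V_I\le D_I$, and $\sqrt{V_I}$ is concave on each gap. The criterion and the \textit{gain} of a point are
\[
h(I)=\int_0^1\beta R_I=\|R_I'\|^2,\qquad G_I(t):=h(I)-h(I\cup\{t\})=\frac{R_I(t)^2}{V_I(t)},
\]
with $G_I=0$ on $I\cup\{t_0\}$. Since $R_I'$ vanishes somewhere in the closure of each gap $J$,
\begin{equation}\label{poinc}
\sup_J|R_I'|^2\le|J|\,\|\beta\|_J^2,\qquad h(I)\le\sum_J|J|^2\|\beta\|_J^2\le\|\beta\|^2 .
\end{equation}
A subscript $j$ will stand for $I_j$.

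\begin{remark}\label{bench}
By (\ref{poinc}), $h(T_d)\le\|\beta\|^2d^{-2}$. For $\beta\equiv1$, every set of $d$ points has $h(I)\ge\sum_J|J|^3/12\ge(d+2)^{-2}/12$. So $d^{-2}$ is the best worst-case order for any method.
\end{remark}

\section{The basic search}

In this section $t_0=0$ and the candidates are continuous.

\begin{theo}\label{main}
Fix $N$ and let $e_d=\sup_{\|\beta\|\le1}E\,h(I_d)$. For $d\ge2$,
\[
\begin{array}{ll}
e_d\asymp d^{-2} & \text{if } N=1,2,\\[3pt]
c\,d^{-2}\le e_d\le C\,d^{-2}\sqrt{\log d}\qquad & \text{if } N=3,\\[3pt]
e_d\asymp d^{-3(N+1)/(2N)} & \text{if } N\ge4 .
\end{array}
\]
\end{theo}

The lower bound for $N\ge4$ holds near every slope, and its exponent does not require a slope that changes with $d$.

\begin{theo}\label{local}
Let $N\ge4$.
\begin{itemize}
\item[(a)] For every $\beta_0\in L^2[0,1]$ and $\delta>0$ there is $c=c(N,\beta_0,\delta)>0$ with the following property. For every large $d$, some step function $\beta$ without zeros satisfies $\|\beta-\beta_0\|\le\delta$ and
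\[
P\big(h(I_d)\ge c\,d^{-\rho_N}\big)\ge1/4 .
\]
\item[(b)] For every $\beta$ in a dense $G_\delta$ subset of $L^2[0,1]$,
\[
\limsup_{d\to\infty}\frac{\log E\,h(I_d)}{\log d}=-\rho_N .
\]
\end{itemize}
\end{theo}

Both theorems are proved in Section 7.

\section{The complete algorithm on a grid}

The algorithm of \cite[Section 6.1]{FGS} works with a finite dictionary, here $T_p$, and has parameters $d_1,N_0,N_1$.
\begin{itemize}
\item An \textit{exhaustive step} retains the $N_0$ best subsets with at most $d_1$ elements.
\item A \textit{stochastic step} extends each retained subset by each of $N_1$ unused points, drawn without replacement. It retains the $N_0$ best of all the resulting subsets.
\item A \textit{revision step} tries replacing single elements, and accepts only replacements that decrease the criterion.
\end{itemize}
The last two steps alternate. We allow any number of attempted replacements, chosen in any way. The basic search is the case $d_1=0$, $N_0=1$, $N_1=N$, with no replacements.

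\begin{theo}\label{full}
Fix $d_1\ge0$ and $N_1>N_0\ge1$, and put $\nu=N_1-N_0+1$. There are $c>0$ and $d_0$, depending only on these parameters, such that the following holds for all $d\ge d_0$ and $p\ge8d$. For some anchor $t_0$ and some slope with $\|\beta\|\le1$ and $h(\emptyset)\ge1/20$, with probability at least $0.99$, every retained subset $I$ with at most $d$ elements satisfies
\[
h(I)\ge c\,d^{-1/\nu}p^{-3/2}.
\]
This remains true if the algorithm is driven by any fixed criterion $\hat h$ with $\max_{I\subset T_p}|\hat h(I)-h(I)|\le p^{-3}/100$.
\end{theo}

For the basic search with $N\ge3$ and $p$ proportional to $d$, this bound has the right order.

\begin{theo}\label{grid}
For the basic search on $T_p$ with $p\ge8d$ and $d\ge2$, for every anchor and every $\|\beta\|\le1$,
\[
E\,h(I_d)\le C\,d^{-2}\sqrt{\log d}\quad\text{if }N=2,\qquad
E\,h(I_d)\le C\,d^{-3/2-1/N}\quad\text{if }N\ge3 .
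\]
\end{theo}

The proofs are again in Section 7.

\begin{remark}
For $\nu\ge3$, Theorem \ref{full} gives a polynomial loss against $d^{-2}$ whenever $8d\le p\le d^{\theta}$ with a fixed $\theta<\frac43-\frac2{3\nu}$. For $p$ proportional to $d$, the settings $(N_0,N_1)=(3,5),(3,10),(6,10)$ of \cite{FGS} give the exponents $11/6$, $13/8$ and $17/10$. Their fourth setting, $(6,5)$, is not covered.
\end{remark}

\begin{remark}
The last assertion of Theorem \ref{full} can be applied conditionally on a sample of curves. The loss therefore persists, in large samples, for any empirical criterion that is consistent on the subsets of $T_p$.
\end{remark}

\section{The number of selected points}

The population version of the stopping rule in \cite{FGS} is $\widetilde h(I)<\epsilon$, where $\widetilde h(I)=h(I)/h(\emptyset)$. For a classifier $g$, the criterion is instead the matching error $P(g(X)\ne g(Z(I)))$, which is compared with $\epsilon$ directly.

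\begin{coro}\label{number}
Consider the continuous basic search with $t_0=0$ and $N\ge4$, and let $\epsilon$ be small enough.
\begin{itemize}
\item[(a)] For some slope, at most $C\epsilon^{-1/2}$ equispaced points satisfy $\widetilde h<\epsilon$, while with probability at least $1/4$ the search needs more than $c\,\epsilon^{-2N/(3N+3)}$ points.
\item[(b)] For some linear classifier $g(x)=\mathbf 1\{\int\beta x>0\}$, at most $C\epsilon^{-1}$ equispaced points give a matching error below $\epsilon$, while with probability at least $1/4$ the search driven by the matching error needs more than $c\,\epsilon^{-4N/(3N+3)}$ points.
\end{itemize}
\end{coro}

\section{Concluding remarks}

The number of candidates affects the rate of the search as well as its cost. For the basic search there is a simple remedy. If every second step accepts a uniform point without comparison, the order $d^{-2}$ is restored, by the case $N=1$ and the monotonicity of $h$.

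Our statements are asymptotic in $d$ and concern unfavorable slopes. They do not conflict with the good results reported in \cite{FGS} with a handful of points. We have not decided whether the factor $\sqrt{\log d}$ is needed in the two borderline cases. For several retained subsets, or with revision, we have only the lower bound, and its anchor depends on $d$ and $p$. The exponents for smoother processes are also open.

\section{Proofs}

\subsection{Where the search places its points}

In this subsection and the next, $N\ge2$, $\|\beta\|\le1$, the anchor is arbitrary, and $m$ exceeds a constant depending on $N$. The candidates are continuous, or come from $T_p$ with $p\ge16m$. Divide $(0,1]$ into $k$ equal half-open \textit{cells}, and let $W_j(k)$ be the fraction of cells that contain no point of $I_j$.

\begin{lem}\label{occ}
For $k\le m/N$ we have $E\,W_m(k)\le C(k/m)^{1/(N-1)}\exp(-cm/k^N)$.
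\end{lem}

\begin{proof}
A new cell is occupied whenever all the candidates fall in empty cells. Given the past, this has probability at least $(W_j/4)^N$. In the grid case this is because every cell has at least $p/(2k)\ge2N$ grid points. So $a_j=EW_j$ satisfies
\[
a_{j+1}\le a_j-4^{-N}k^{-1}E\,W_j^N .
\]
By Jensen's inequality, $a_{j+1}^{1-N}\ge a_j^{1-N}+c/k$. Since $W_j$ is either $0$ or at least $1/k$, we also have $a_{j+1}\le(1-(4k)^{-N})a_j$. Use the first inequality for half of the steps and the second for the rest.
\end{proof}

\begin{lem}\label{rank}
There are a number $0<\gamma\le Cm^{-3}$ and an event $\mathcal E_m$, determined by $I_m$, with $P(\mathcal E_m^c)\le e^{-cm}$, on which the following holds for $m\le j<2m$, conditionally on the first $j$ steps.
\begin{itemize}
\item[(a)] An interval of length $u\ge1/m$ on which $G_j>\gamma$ receives $s_{j+1}$ with probability at least $cu$.
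\item[(b)] In the continuous case, $s_{j+1}$ has density at least $c\,y_j^{N-1}$, where $y_j=\min(1,G_j/\gamma)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $k=\lfloor64^{-N}m/2\rfloor$, $\gamma=144/k^3$ and $\mathcal E_m=\{W_m(k)\le1/16\}$. While $W_j>1/16$, each step occupies a new cell with probability at least $64^{-N}$. This can happen at most $k$ times, so a binomial tail bound gives $P(\mathcal E_m^c)\le e^{-cm}$.

Call a cell \textit{good} if it has two neighbors, all three cells meet $I_m$, and the integral of $\beta^2$ over the three is at most $24/k$. On $\mathcal E_m$, at most $2+3k/16+k/8\le k/2$ cells are not good. A gap of $I_j$ that meets a good cell lies within the three cells, so $|R_j'|^2\le72/k^2$ on it by (\ref{poinc}). Hence, on good cells,
\[
G_j\le 2R_j^2/D_j\le\gamma kD_j .
\]
Each good cell contains a selected point, and therefore $|\{G_j<y\gamma\}|\ge y/2$ for $0<y\le1$. A candidate is selected if the other $N-1$ have smaller gains. This proves (b), and (a) in the continuous case.

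In the grid case, the good cells contain at least $p/4-2m\ge p/8$ unused points, all with gain below $\gamma$. So each grid point with gain above $\gamma$ is selected with probability at least $c/p$. The interval in (a) contains at least $up/2$ such points.
\end{proof}

\subsection{The upper bounds}

The function $|R_j|$ is not monotone in $j$, and it may be large in different places at different times. The next lemma lets us discard different times at different places. For $z\in[0,1]$, let $q(z)$ be the largest number such that $|R_j(z)|\ge q(z)$ for at least $m/3$ of the indices $m\le j<2m$.

\begin{lem}\label{center}
$h(I_{2m})\le C\|\beta\|\,\|q\|$.
\end{lem}

\begin{proof}
We use Rado's centerpoint theorem \cite{R}: given $m$ points of the plane, counted with multiplicity, there is a point of their convex hull such that every closed half-plane containing it contains at least $m/3$ of them.

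Fix a gap $J$ of $I_{2m}$. By (\ref{ode}), the functions $R_j-R_{2m}$, $m\le j<2m$, are affine on $J$, and constant if $J$ is outer. Let $a^*$ be their centerpoint in the plane of affine functions, and put $f=R_{2m}+a^*$. For $z\in J$, the half-planes $\{a:a(z)\ge a^*(z)\}$ and $\{a:a(z)\le a^*(z)\}$ show that $|f(z)|\le q(z)$.

On an inner gap $R_{2m}'$ has mean zero, and on an outer gap $R_{2m}'=f'$. In both cases the Gagliardo--Nirenberg inequality on an interval gives
\[
\|R_{2m}'\|_J^2\le\|f'\|_J^2\le C\big(\|f\|_J\|\beta\|_J+|J|^{-2}\|f\|_J^2\big).
\]
If $\|f\|_J\le|J|^2\|\beta\|_J$, this is at most $C\|f\|_J\|\beta\|_J$. Otherwise (\ref{poinc}) gives $\|R_{2m}'\|_J^2\le|J|^2\|\beta\|_J^2\le\|f\|_J\|\beta\|_J$. Sum over $J$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{grid}]
For $N=1$ the points are independent and uniform. The gap containing any given point then has expected squared length $O(d^{-2})$, and (\ref{poinc}) suffices. Let $N\ge2$. Since $h$ is monotone and at most $1$, we may assume that $d=2m$ is large. Sums over $j$ run over $m\le j<2m$.

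\textit{Step 1: a pointwise bound.} Let $\mu_j(z)$ be the length of the component $H$ of $\{G_j>\gamma\}$ that contains $z$, with $\mu_j(z)=0$ if $G_j(z)\le\gamma$. Let $M\beta$ be the uncentered Hardy--Littlewood maximal function. We claim that
\begin{equation}\label{point}
|R_j(z)|\le\sqrt{\gamma\,y_j(z)D_j(z)}+\mu_j(z)^2M\beta(z).
\end{equation}
If $G_j(z)\le\gamma$, this follows from $R_j^2=G_jV_j$. Otherwise, suppose first that $H$ contains no free end. Then $|R_j|\le\sqrt{\gamma V_j}$ at both endpoints of $H$. By concavity, the chord of $R_j$ over $H$ obeys the same bound at $z$. It differs from $R_j(z)$ by at most $|H|\int_H|\beta|\le|H|^2M\beta(z)$. If $H$ contains a free end, replace the chord by the constant $R_j(b)$, where $b$ is the other endpoint. The same estimates hold, because $V_j(b)\le V_j(z)$ and $R_j'$ vanishes at the free end.

\textit{Step 2: long components do not last.} Let $\mu^*(z)$ be the smallest number that $\mu_j(z)$ exceeds for at most $m/6$ indices $j$. Let $u\ge1/m$. If $\mu^*(z)>2u$, then one of the intervals $(z-u,z)$ and $(z,z+u)$ lies in $\{G_j>\gamma\}$ for more than $m/12$ indices. On $\mathcal E_m$ it receives the next point with probability at least $cu$ on each such occasion, by Lemma \ref{rank}(a). Once it has received a point, it never lies in that set again. Hence
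\[
P(\mathcal E_m,\ \mu^*(z)>2u)\le Ce^{-cmu},\qquad E\big[\mathbf 1_{\mathcal E_m}\mu^*(z)^4\big]\le Cm^{-4}.
\]
At least $m/6$ indices satisfy both $|R_j(z)|\ge q(z)$ and $\mu_j(z)\le\mu^*(z)$. Averaging the square of (\ref{point}) over them gives
\[
q(z)^2\le\frac{12\gamma}{m}\sum_jy_j(z)D_j(z)+2\mu^*(z)^4M\beta(z)^2 .
\]
By Lemma \ref{center} and the maximal inequality $\|M\beta\|\le C\|\beta\|$,
\begin{equation}\label{red}
E\,h(I_{2m})\le C\big(m^{-3}A+m^{-4}\big)^{1/2}+e^{-cm},\qquad
A=\frac1m\sum_jE\Big[\mathbf 1_{\mathcal E_m}\int_0^1y_jD_j\Big].
\end{equation}

\textit{Step 3: the size of $A$.} Write $A=\int_0^1a_1(u)\,du$, where
\[
a_i(u)=\frac1m\sum_jE\Big[\mathbf 1_{\mathcal E_m}\int_{\{D_j>u\}}y_j^{\,i}\Big]\le1\qquad(y_j^0=1).
\]
Let $u\ge2N/m$ and $k=\lceil1/u\rceil$. A point with $D_j>u$ lies in a cell that is empty at time $j$, hence also at time $m$. Thus $a_1(u)\le a_0(u)\le EW_m(k)$.

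In the continuous case we can say more. At most $kW_m(k)$ steps after time $m$ land in an empty cell, so Lemma \ref{rank}(b) gives $a_{N-1}(u)\le C(k/m)EW_m(k)$. By H\"older's inequality between $a_0$ and $a_{N-1}$,
\[
a_1(u)\le C(k/m)^{1/(N-1)}EW_m(k).
\]
Put $\kappa=1$ in the grid case and $\kappa=2$ in the continuous case. Lemma \ref{occ} yields
\[
A\le\frac{2N}m+C\int_{1/m}^1(mu)^{-\kappa/(N-1)}e^{-cmu^N}du\le
\begin{cases}
C/m, & N<\kappa+1,\\
C(\log m)/m, & N=\kappa+1,\\
Cm^{-(\kappa+1)/N}, & N>\kappa+1 .
\end{cases}
\]
Substitution in (\ref{red}) gives all the stated upper bounds.
\end{proof}

\subsection{The lower bounds}

\begin{lem}\label{bump}
Let $0<w<1$, $0<\delta\le1$ and $0<\lambda\le w^2/81$. There is a $C^1$ function $\psi\ge0$, supported in $[w/3,2w/3]$, such that $\psi''$ is a step function with values $0,\pm\delta w^{-1/2}$, and
\[
\|\psi''\|=\delta/\sqrt3,\qquad \delta^2w\sqrt\lambda/576\le\|\psi'\|^2\le w\sqrt\lambda .
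\]
If $I\cup\{t_0\}$ avoids $(0,w)$, then for the slope $-\psi''$ we have $R_I=\psi$ and $G_I\le\lambda/40$.
\end{lem}

\begin{proof}
Let $\chi(0)=\chi'(0)=0$, with $\chi''=1,-1,1$ on $(0,\frac14),(\frac14,\frac34),(\frac34,1)$. Then $\chi(1)=\chi'(1)=0$, $0\le\chi\le1/16$ and $\|\chi'\|^2=1/48$. Cut $[w/3,2w/3]$ into intervals of a common length $u$ between $\frac12w^{1/2}\lambda^{1/4}$ and $w^{1/2}\lambda^{1/4}$. On each of them let $\psi$ be a translate of $\delta w^{-1/2}u^2\chi(\cdot/u)$. Then $\|\psi'\|^2=\delta^2u^2/144$ and $\psi^2\le w\lambda/256$. The function $\psi$ solves (\ref{ode}), and $V_I\ge w/6$ on its support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(a)]
Step functions without zeros are dense in $L^2$, and the search is unchanged when the slope is multiplied by a positive constant. So we may assume that $\beta_0$ is such a function and that $\|\beta_0\|+\delta\le1$. Put
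\[
w=\eta\,d^{-1/N},\qquad\lambda=w\,d^{-3},\qquad
\beta=\beta_0\mathbf 1_{(5w,1]}-\psi''+\tfrac14\sqrt\lambda\,\mathbf 1_{[0,5w]},
\]
with $\psi$ from Lemma \ref{bump} and $\eta\in(0,1)$ to be chosen. In Steps 1--3, constants may depend on $N$ and $\beta_0$, but not on $\eta$ or $d$. For large $d$, $\beta$ is a step function without zeros and $\|\beta-\beta_0\|\le\delta$.

If $I_d$ avoids the \textit{window} $[0,w]$, then $R_d'(t)=\psi'(t)+b-\frac14\sqrt\lambda\,t$ there, for a constant $b$. Since $\int\psi'=0$ and $-\int t\psi'=\int\psi\ge0$,
\[
h(I_d)\ge\|\psi'\|^2\ge\delta^2\eta^{3/2}d^{-\rho_N}/576 .
\]
It remains to show that the window is avoided with probability at least $1/4$.

Piecewise, $R_j^2$ is a polynomial of degree four and $V_j$ one of degree at most two. So $G_j$ has no level set of positive measure, and ties have probability zero. The conditional density of $s_{j+1}$ is
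\begin{equation}\label{dens}
N\,F_j(G_j(t))^{N-1},\qquad\text{where } F_j(v)=|\{G_j\le v\}| .
\end{equation}
Call the intervals of constancy of $\beta_0$ in $[5w,1]$ \textit{pieces}. Their lengths are bounded below. A gap is \textit{regular} if it is inner and lies in one piece. Any other gap that meets $(5w,1]$ is \textit{special}. Almost surely each special gap contains an endpoint of a piece, so their number is bounded. Let $\zeta_j$ be the measure of the part of $[5w,1]$ covered by special gaps. On a regular gap $J=(a,b)$ we have $G_j(t)=\beta_0^2|J|(t-a)(b-t)/4$, so $c|J|^2D_j\le G_j\le C|J|^2D_j$. Consequently
\begin{equation}\label{F}
F_j(v)\le5w+\zeta_j+C\sum_{J\text{ regular}}\min\big(|J|,\,v|J|^{-2}\big).
\end{equation}

\textit{Step 1: long gaps are rare.} We show that a fixed interval in $[5w,1]$ of length $u$ avoids $I_j$ with probability at most $Ce^{-cju}$. We may assume that $ju$ exceeds a large constant. The interval contains an interval $Q$ of length at least $cu$ that lies in one piece.

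Let $m=\lfloor j/2\rfloor$. Except with probability $Ce^{-cm}$, the event $\mathcal E_m$ holds and every piece meets $I_m$; indeed, at each step all candidates fall in a given piece with probability bounded below. Suppose this is so, and that $Q$ is empty at a time $i\in[m,2m)$. The gap containing $Q$ then has an endpoint $a\in I_i$ in the same piece. On $Q$ we have $V_i(t)\le|t-a|$ and $|R_i(t)|=\frac12|\beta_0|\,|t-a|\,|t-a'|$ for some real $a'$. Thus
\[
G_i(t)\ge c\,|t-a|\,|t-a'|^2\ge cu^3>\gamma
\]
on at least half of $Q$. By Lemma \ref{rank}(b), $Q$ is hit at this step with probability at least $cu$. The claim follows.

Apply the claim to the two intervals of length $u$ adjacent to a fixed point of $[5w,1]$. The part of its gap that lies in $[5w,1]$ has a length with exponential tails on the scale $1/j$. Hence
\begin{equation}\label{long}
E\,\zeta_j^2\le C(j+1)^{-2},\qquad E\sum_{J\text{ regular}}|J|^{13/5}\le C(j+1)^{-8/5}.
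\end{equation}

\textit{Step 2: short gaps are rare.} Let $\xi_j=D_j(s_{j+1})$. Step $j+1$ creates at most two regular gaps, each of length at least $\xi_j$, and it creates none if $s_{j+1}\le5w$.

We begin with a crude estimate. The density (\ref{dens}) is at most $N$, so $P(\xi_j\le x)\le2N(j+1)x$. Therefore $\Xi_j=\sum_{i<j}\xi_i^{-4/5}$ satisfies $E\,\Xi_j\le Cj^{9/5}$. Since $\Xi_j$ is increasing, Markov's inequality at dyadic times gives a constant $K$ such that the event
\[
\mathcal G=\{\Xi_j\le Kj^{17/10}d^{1/10}\ \text{ for all } j\le d\}
\]
has probability at least $15/16$. From (\ref{F}) and $\min(\ell,v\ell^{-2})\le v^{3/5}\ell^{-4/5}$ we get
\begin{equation}\label{crude}
F_j(v)\le5w+\zeta_j+Cv^{3/5}\Xi_j .
\end{equation}

We now feed this estimate back into (\ref{dens}). Let $\omega(x)=\min(\lambda^{1/3},\lambda x^{-2})$. This function is nonincreasing, dominates $\min(x,\lambda x^{-2})$, and has integral $2\lambda^{2/3}$ over $(0,\infty)$. Put $S_j=\sum_{i<j}\omega(\xi_i)\mathbf 1\{s_{i+1}>5w\}$. By (\ref{F}),
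\begin{equation}\label{fine}
F_j(4\lambda)\le5w+\zeta_j+CS_j .
\end{equation}
Bound the density (\ref{dens}) by $N$ on special gaps, and by $NF_j(C|J|^2D_j)^2$ on a regular gap $J$. Using (\ref{crude}), the conditional mean of $S_{j+1}-S_j$ is at most
\begin{align*}
&C\lambda^{2/3}+C\sum_{J\text{ regular}}\int_0^{|J|}\omega(x)\Big(w^2+\zeta_j^2+(|J|^2x)^{6/5}\,\Xi_j^2\Big)dx\\
&\qquad\le C\lambda^{2/3}\big(1+jw^2+j\zeta_j^2\big)+C\lambda\,\Xi_j^2\sum_{J\text{ regular}}|J|^{13/5}.
\end{align*}
In the $j$th increment, bound $\mathbf 1_{\mathcal G}$ by the indicator of the condition on $\Xi_j$, which is known at time $j$. Then (\ref{long}) gives, for large $d$,
\[
E[S_d\mathbf 1_{\mathcal G}]\le C\lambda^{2/3}(d+d^2w^2)+C\lambda\,d^{1/5}\sum_{j<d}j^{9/5}
\le C\big(w^{2/3}d^{-1}+w^{8/3}+w\big)\le Cw .
\]
So there is a constant $K'$ with $P(S_d>K'w)\le1/8$.

\textit{Step 3: entering the window.} By (\ref{dens}), step $j+1$ selects a point of the window with gain at most $4\lambda$ with conditional probability at most $NwF_j(4\lambda)^{N-1}$. Apply (\ref{fine}) on $\{S_j\le K'w\}$, and use $\zeta_j^{N-1}\le\zeta_j^2$ and (\ref{long}). The probability that such a point is selected within $d$ steps is at most
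\begin{equation}\label{low}
\frac18+Cw\sum_{j<d}\big(w^{N-1}+E\zeta_j^2\big)\le\frac18+C\eta^N+Cw .
\end{equation}

It remains to consider a first entry with gain above $4\lambda$. Let $G_j^0$ be the gain at $I_j$ for the slope $\beta_0\mathbf 1_{(5w,1]}$. The function $R_j$ is linear in the slope. So, while the window is empty, Lemma \ref{bump} and (\ref{poinc}) give
\[
\Big|\sqrt{G_j}-\sqrt{G_j^0}\Big|\le\sqrt{\lambda/40}+\sqrt\lambda/4\le\sqrt\lambda/2 .
\]
If $I_j$ meets $(w,5w]$, then $G_j^0=0$ on the window, and such an entry is impossible. If $I_j$ avoids $[0,5w]$, then on that interval $G_j^0(t)$ is a constant multiple of $t/(1-t/b)$, where $b=\min I_j$ ($b=\infty$ for $j=0$). Hence $G_j^0(t+4w)\ge4G_j^0(t)$ for $t\le w$. It follows that $G_j(t+4w)\ge G_j(t)$ whenever $t\le w$ and $G_j(t)>4\lambda$.

The density (\ref{dens}) increases with the gain. Thus the first selected point in $[0,5w]$ is at least as likely to lie in $[4w,5w]$ as to lie in the window with gain above $4\lambda$. These events are disjoint, so the latter has probability at most $1/2$. Together with (\ref{low}), the window is entered with probability at most $5/8+C\eta^N+Cw$. This is at most $3/4$ for a small fixed $\eta$ and all large $d$.
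\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Remark \ref{bench} gives $e_d\ge cd^{-2}$ for every $N$, which also covers bounded $d$. For $N\ge4$, apply Theorem \ref{local}(a) with $\beta_0\equiv1/2$ and $\delta=1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(b)]
For fixed $d$, the map $\beta\mapsto E\,h(I_d)$ is continuous at every step function without zeros. Indeed, for almost every array of candidates the run is decided by finitely many strict inequalities. These persist under small changes of $\beta$ in $L^2$, and dominated convergence applies by (\ref{poinc}).

By part (a), for each integer $i\ge1$ the set
\[
\{\beta:\ E\,h(I_d)>d^{-\rho_N-1/i}\text{ for some } d\ge i\}
\]
therefore has dense interior. By Baire's theorem the intersection of these interiors is a dense $G_\delta$ set. On it the upper limit is at least $-\rho_N$. The reverse inequality follows from Theorem \ref{main} by scaling.
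\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
Let $\eta>0$ be a small constant. For large $d$ we can choose $w\in T_p$ between $\frac12\eta d^{-1/\nu}$ and $\eta d^{-1/\nu}$, because $\nu\ge2$. Take
\[
t_0=w,\qquad\lambda=p^{-3},\qquad\beta=\tfrac12\mathbf 1_{(w,1]}-\psi'',
\]
with $\psi$ from Lemma \ref{bump} and $\delta=1$. Then $\|\beta\|\le1$ and $h(\emptyset)\ge(1-w)^3/12\ge1/20$. Call the grid points in $[0,w]$ \textit{left} points, and the others \textit{right} points.

Let $I$ consist of right points. Every left point has gain at most $\lambda/40$, by Lemma \ref{bump}. An unused right point $t$ has gain $(b-a)(t-a)(b-t)/16$ if it lies in an inner gap $(a,b)$, and $(t-a)(2-a-t)^2/16$ if it lies in the outer gap $(a,1]$. Both are at least $\lambda/16$. Since $1/16-1/40>2/100$,
\begin{equation}\label{dom}
\hat h(I\cup\{t\})<\hat h(I\cup\{t'\})\quad\text{for every right point } t\notin I\text{ and every left point } t'.
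\end{equation}

\textit{Exhaustive step.} Suppose that a set with at most $d_1$ elements contains left points. The criterion is a sum of contributions from the two sides of the anchor, so deleting those points increases $h$ by at most $\|\psi'\|^2$, which tends to $0$. Now add any grid point in the middle half of the longest gap on the right. This decreases $h$ by at least a positive constant depending on $d_1$. For large $d$ we obtain more than $N_0$ admissible sets with smaller $\hat h$, so the original set is not retained.

\textit{Revision step.} Let $I$ consist of right points and let $t\in I$. By (\ref{dom}) applied to $I\setminus\{t\}$, replacing $t$ by a left point increases $\hat h$. Such a replacement is never accepted.

\textit{Stochastic step.} Let the retained sets consist of right points. By (\ref{dom}), an extension of $I$ by a left point can be retained only if fewer than $N_0$ of the candidates drawn for $I$ are right points. In that case at least $\nu$ of them are left points. During the first $d$ stochastic steps there are $wp$ left points among at least $p/2$ unused ones. So this has probability at most $\binom{N_1}{\nu}(2w)^\nu$.

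Sets with at most $d$ elements occur only up to the $d$th stochastic step and its revision. They all consist of right points, except with probability
\[
dN_0\binom{N_1}{\nu}(2w)^\nu\le N_0\binom{N_1}{\nu}(2\eta)^\nu ,
\]
which is at most $0.01$ for small $\eta$. Every such set has $h(I)\ge\|\psi'\|^2\ge wp^{-3/2}/576$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{number}]
Take the slope of Theorem \ref{local}(a) with $\beta_0\equiv1/2$ and $\delta=1/10$. As a function of the slope, $\sqrt{h(\emptyset)}$ is a seminorm bounded by $\|\beta\|$. Hence $1/\sqrt{12}-1/10\le\sqrt{h(\emptyset)}\le1$. Part (a) follows from Remark \ref{bench} and the monotonicity of $h$, on taking $d=\lfloor c\,\epsilon^{-1/\rho_N}\rfloor$.

For (b), $U$ and $\int\beta Z(I)$ are centered and jointly Gaussian, with correlation $(1-\widetilde h(I))^{1/2}$. Their signs differ with probability $\pi^{-1}\arcsin\big(\widetilde h(I)^{1/2}\big)$, and this formula also gives the matching error when the second variable is degenerate. It is strictly increasing in $h(I)$, so the search is unchanged. Apply (a) with tolerance $\sin^2(\pi\epsilon)$.
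\end{proof}

\end{document}
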